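# Conformal Equivariance and the Exact Law of Drift in Large Planar Monocular Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Monocular maps drift in scale and heading even when every local loop is closed. This paper determines the limiting law of this drift for planar maps, as the size of the map tends to infinity with the noise level held fixed. The keyframes form a doubly periodic co-visibility graph and deviate by bounded amounts from an unknown smooth deformation of it. Neighbours measure their relative similarity transformation or, on a triangular lattice, only their bearings to each other. Angles are unwrapped, and the noise is Gaussian with known but arbitrary variance.

Under these assumptions the conformal structure of the deformation can be recovered, and nothing more can be. An estimator is constructed whose error, in the interior of the map, converges to a random conformal map. The logarithmic derivative of this map is a Gaussian analytic function. For the estimation of local scale and heading the law is asymptotically minimax, with the exact constant, over a class of scenes that may overlap themselves. For the similarity model, a diverging number of inverse depth measurements spread around any closed curve removes the drift from the whole map. Measuring depth at every keyframe of a straight line can fail to do so.

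## 1 Introduction

A monocular camera determines the shape of a small scene but not its size. When small scenes are joined into a large map, errors in their relative scales and orientations accumulate. Visual Simultaneous Localisation and Mapping (VSLAM) systems control this drift by closing loops in a graph of relative similarity transformations (Strasdat et al., 2010). The equivariant observer of van Goor et al. (2020) attaches a rotation and a scaling to each landmark, and corrects them using bearing and inverse depth measurements. Its successor dispenses with depth but still uses measured velocity (van Goor et al., 2021). These stability results concern a fixed set of landmarks and exact measurements. They leave open what error remains in a large map without metric measurements, and how much depth information is needed to remove it.

The dependence of error on size is well understood for linear relative measurements (Barooah and Hespanha, 2009), and has been studied for synchronisation over compact groups (Abbe et al., 2018). The closest work is in photogrammetry and geodesy. Error propagation studies found that the error of a sparsely controlled block grows roughly linearly with its side, and that perimeter control largely removes this growth (Gyer and Kenefick, 1970; Ebner, 1972; Meissl, 1976; Förstner and Wrobel, 2016). The idea that conformal deformations are the weak modes of an angular network belongs to that tradition. It also underlies conformal elasticity (Czajkowski et al., 2022).

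The photogrammetric analyses linearise about the true geometry. This does not settle the problem at fixed noise. The error of the map is then a fixed fraction of its size, second-order biases can accumulate along paths, and the number of nuisance parameters grows with the data, as in Neyman and Scott (1948).

This paper solves the non-linear problem at fixed noise for the planar models of Section 3. These have a periodic graph, a smooth large-scale profile with bounded local deviations, and known Gaussian noise on unwrapped angles. The solution rests on an output equivariance that appears only at large scale. Holomorphic fields of rotations and scalings act on the scenes. They shift one output by an exact differential and leave the other output asymptotically unchanged. The results are as follows.

- The measurements determine the orbit of the profile under this infinite-dimensional group, and do not determine the point of the orbit (Proposition 4.3 and Theorem 5.3).
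- At every noise level there is an estimator whose rescaled map converges in law to $\int e^{X}dF$, locally uniformly in the interior. Here $F$ is the true profile and $X$ is a Gaussian analytic function (Theorem 5.3).
- No estimator has a smaller worst-case asymptotic error in local scale and heading along the orbit, for any bounded, continuous, symmetric bowl-shaped loss (Theorem 5.4).
- In the isotropic case the law depends on the graph and the noise through one explicit constant (Corollary 6.1). The factor $e^X$ is then the holomorphic multiplicative chaos of random matrix theory (Najnudel et al., 2023).
- In the similarity model, the value of inverse depth measurements is governed by uniqueness sets for harmonic functions (Theorem 6.2).

## 2 Notation

The plane is identified with $\mathbb C$. Partial derivatives are written $\partial_1,\partial_2$, and $\nabla\varphi=(\partial_1\varphi,\partial_2\varphi)\in\mathbb C^2$. For $\omega\in\mathbb C^2$ and a planar vector $v=v_1+iv_2$, write $\omega\cdot v=\omega_1v_1+\omega_2v_2$.

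Throughout, $D\subset\mathbb C$ is a bounded convex open set containing $0$. The usual Hölder spaces are written $C^{k,\theta}(\bar D)$. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability as $L\to\infty$.

A planar similarity is written $y\mapsto t+e^{a}y$, where $a=s+i\psi$. The factor $e^a$ is the planar counterpart of the rotation and scaling pair of van Goor et al. (2020).

## 3 Problem formulation

Consider a connected graph on which $\mathbb Z+i\mathbb Z$ acts freely, with finitely many orbits of vertices and edges. The vertices are keyframes. Each edge $e$ has a periodic weight $w_e>0$.

Give each vertex a nominal position $x_c\in\mathbb C$, with $x_{c+k}=x_c+k$, such that
$$\sum_{c'\sim c}w_{cc'}(x_{c'}-x_c)=0\qquad\text{for every }c. \tag{1}$$
Such positions are obtained by minimising $\sum w_{cc'}|x_{c'}-x_c|^2$ over one period (Kotani and Sunada, 2001). For $e=(c,c')$ put $v_e=x_{c'}-x_c$ and $m_e=(x_c+x_{c'})/2$. Let $\mathcal E_0$ contain one edge from each orbit, and set
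$$S=\sum_{e\in\mathcal E_0}w_e\,v_ev_e^\top\in\mathbb R^{2\times2}.$$
This matrix is positive definite because the graph is connected.

The map of size $L$ consists of the keyframes $V_L=\{c:x_c\in LD\}$ and the edges between them. A *scene* assigns to each $c\in V_L$ a position $t_c\in\mathbb C$ and a value $a_c=s_c+i\psi_c$. For a downward-looking camera over level ground, $\psi_c$ is the heading and $e^{-s_c}$ is the inverse depth of the ground. The outputs of the edge $e=(c,c')$ are
$$\alpha_e=a_{c'}-a_c,\qquad \tau_e=e^{-(a_c+a_{c'})/2}(t_{c'}-t_c). \tag{2}$$
They describe the relative similarity, with the translation expressed in the frame midway between the two keyframes.

Two sensor models are considered. All noises are independent, centred and Gaussian, with known positive variances. Angles are real numbers, so unwrapping is assumed to have been done; see Carlone and Censi (2014) for that problem.

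**Model P (similarity pose graph).** The quantities $\operatorname{Re}\alpha_e$ and $\operatorname{Im}\alpha_e$ are measured with variances $\sigma_s^2/w_e$ and $\sigma_\psi^2/w_e$. Each component of $\tau_e$ is measured with variance $\sigma_\tau^2/w_e$.

**Model B (bearings only).** The graph is the triangular lattice on $\mathbb Z+i\mathbb Z$, with steps $1,i,1+i$ and unit weights. If the edge $(c,c')$ has direction $\vartheta$, its endpoints measure the bearings $\vartheta-\psi_c$ and $\vartheta+\pi-\psi_{c'}$, each with variance $\sigma^2$. Taking the difference and the mean gives independent measurements of $\operatorname{Im}\alpha_e$ and $\arg\tau_e$. In this model set $\sigma_\psi^2=2\sigma^2$ and $\sigma_s=\infty$.

Write $\hat\alpha_e$ for the measurement of $\alpha_e$, and define
$$\langle u,u'\rangle=\sigma_s^{-2}\operatorname{Re}u\operatorname{Re}u'+\sigma_\psi^{-2}\operatorname{Im}u\operatorname{Im}u'.$$
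In Model B this form ignores real parts, which are not measured. For fields $\omega,\omega':D\to\mathbb C^2$ define
$$(\omega,\omega')=\sum_{e\in\mathcal E_0}w_e\int_D\langle\omega\cdot v_e,\omega'\cdot v_e\rangle\,dx,\qquad \|\varphi\|^2=(\nabla\varphi,\nabla\varphi). \tag{3}$$

The large-scale shape of a scene is described by a *profile*. This is a map $F\in C^{3,1}(\bar D;\mathbb C)$ with $\det DF>0$, $F(0)=0$ and $\partial_1F(0)=1$. The last two conditions fix the similarity gauge. A profile need not be injective. Associated with it are
$$U=\log\partial_1F\quad(U(0)=0),\qquad q=\frac{\partial_2F}{\partial_1F}\quad(\operatorname{Im}q>0).$$
The real and imaginary parts of $U$ are the local log-scale and heading of the map. The function $q$ is its *conformal structure*.

Let $\mathcal F_K$ be the set of profiles with $\|F\|_{C^{3,1}}\le K$ and $\det DF\ge1/K$. It is compact in $C^{3,1/2}(\bar D)$. A scene is *$K$-admissible with profile $F\in\mathcal F_K$* if, for all $c\in V_L$,
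$$|t_c-LF(x_c/L)|\le K,\qquad |s_c-\operatorname{Re}U(x_c/L)|\le K,\qquad |\psi_c-\operatorname{Im}U(x_c/L)|\le3. \tag{4}$$
In Model B it is also required that each lattice triangle is mapped to a positively oriented triangle of area at least $1/K$, and that $|\arg\tau_e|\le K$. The number $3$ is only used as a constant smaller than $\pi$. The deviations allowed in (4) are unknown and need not be random or small.

An *admissible sequence* is a sequence of scenes, with $L\to\infty$, that are $K$-admissible for one $K$ and one profile. The *regular scenes* of $F$ are
$$t_c=LF(x_c/L),\qquad a_c=U(x_c/L).$$
In Model B their angles $\arg\tau_e$ are taken in $(-\pi,\pi)$, with edges oriented along $1,i,1+i$. For large $L$ the regular scenes form an admissible sequence.

## 4 Symmetry of the large-scale problem

Given a conformal structure $q$, define
$$\mathcal H=\Big\{\varphi\in C^1(D;\mathbb C):\ \partial_2\varphi=q\,\partial_1\varphi,\ \ \varphi(0)=0,\ \ \int_D|\nabla\varphi|^2<\infty\Big\},$$
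and $\mathcal H^\circ=\mathcal H\cap C^{2,1}(\bar D)$. These functions are holomorphic in the coordinates of the true map.

**Lemma 4.1.** *The formula*
$$F^\varphi(x)=\int_0^xe^{\varphi}\,dF$$
*defines a free and transitive action of the additive group $\mathcal H^\circ$ on the profiles with conformal structure $q$. It sends $U$ to $U+\varphi$.*

*Proof.* One has
$$\partial_2(e^\varphi\partial_1F)-\partial_1(e^\varphi\partial_2F)=e^\varphi\,\partial_1F\,(\partial_2\varphi-q\,\partial_1\varphi).$$
Thus $e^\varphi dF$ is closed exactly when $\partial_2\varphi=q\partial_1\varphi$. In that case its primitive is a profile with the stated $q$ and $U$. Conversely, if $F'$ has the same $q$ as $F$, then $dF'=e^{U'-U}dF$, and so $U'-U\in\mathcal H^\circ$. ∎

The outputs are equivariant under this action, up to an error that is too small to detect.

**Lemma 4.2.** *For $\varphi\in\mathcal H^\circ$, the outputs of the regular scenes of $F^\varphi$ and $F$ satisfy, uniformly over the edges,*
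$$\alpha^\varphi_e=\alpha_e+\varphi(x_{c'}/L)-\varphi(x_c/L),\qquad \tau_e^\varphi=\tau_e+O(L^{-2}).$$
*In Model B, $\arg\tau_e^\varphi=\arg\tau_e+O(L^{-2})$.*

*Proof.* The first identity is Lemma 4.1. Taylor expansion about the midpoint of the edge gives
$$t_{c'}-t_c=\nabla F(m_e/L)\cdot v_e+O(L^{-2}),\qquad \tfrac12(a_c+a_{c'})=U(m_e/L)+O(L^{-2}).$$
Hence $\tau_e=v_{e,1}+q(m_e/L)\,v_{e,2}+O(L^{-2})$, and the leading term depends only on $q$. In Model B this term is $1$, $q$ or $1+q$, which stays away from zero and from the negative real axis. ∎

**Proposition 4.3.** *Let $\varphi\in\mathcal H^\circ$. For testing between the regular scenes of $F$ and $F^\varphi$, the least possible sum of the two error probabilities converges to*
$$2\,\mathbb P\big(N(0,1)>\|\varphi\|/2\big)>0 .$$
*Consequently, any function of the profile that can be estimated consistently on all admissible sequences depends only on $q$.*

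*Proof.* The two data laws are Gaussian with the same covariance. There are $O(L^2)$ edges, so by Lemma 4.2 the translation outputs contribute $O(L^{-2})$ to the squared Mahalanobis distance between the means. The outputs $\alpha_e$ contribute
$$L^{-2}\sum_ew_e\big\langle\nabla\varphi(m_e/L)\cdot v_e,\nabla\varphi(m_e/L)\cdot v_e\big\rangle+o(1),$$
which tends to $\|\varphi\|^2$. The Neyman–Pearson lemma gives the formula. The last statement follows from transitivity in Lemma 4.1. ∎

### 4.1 The drift field

Two classical results are needed.

First, let $\mu\in C^{2,1/2}(\mathbb C)$ be supported in a fixed disc, with $\sup|\mu|<1$. The Beltrami equation $\bar\partial\zeta=\mu\,\partial\zeta$ has a unique homeomorphic solution with $\zeta(x)=x+O(1/|x|)$. This solution is a $C^{3,1/2}$ diffeomorphism, and its local Schauder bounds are locally uniform in $\mu$ (Ahlfors and Bers, 1960; Astala et al., 2009, Chapters 5 and 15).

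Second, polynomials are dense in the space of square-integrable holomorphic functions on a bounded Jordan domain (Gaier, 1987, Chapter I).

**Lemma 4.4.** *There is a continuous map $q\mapsto\zeta$, from $\{q\in C^{2,1/2}(\bar D):\operatorname{Im}q>0\}$ to $C^3(\bar D)$, such that $\zeta$ is an embedding and*
$$\partial_2\zeta=q\,\partial_1\zeta,\qquad\zeta(0)=0,\qquad\partial_1\zeta(0)=1.$$
*With the norm (3), $\mathcal H$ is a real Hilbert space. Its point evaluations are bounded, locally uniformly on $D$. Gram–Schmidt orthonormalisation of $\zeta,i\zeta,\zeta^2,i\zeta^2,\dots$ gives an orthonormal basis $\varphi_1,\varphi_2,\dots$, each member of which depends continuously on $q$ in $C^3(\bar D)$.*

*Proof.* Extend $(\operatorname{Re}q,\log\operatorname{Im}q)$ by a fixed bounded linear operator to $C^{2,1/2}$ functions supported in a fixed disc. Put $\mu=(1+iq)/(1-iq)$. The Beltrami equation is then $\partial_2\zeta=q\partial_1\zeta$. Take the solution above and normalise it by a similarity. The Schauder bounds, the Arzelà–Ascoli theorem and uniqueness give continuity in $C^3(\bar D)$.

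The elements of $\mathcal H$ have the form $p\circ\zeta$, with $p$ holomorphic on the Jordan domain $\zeta(D)$. Since $\operatorname{Im}q$ is bounded below,
$$(\operatorname{Im}\partial_1\varphi)^2+(\operatorname{Im}q\,\partial_1\varphi)^2$$
is comparable to $|\partial_1\varphi|^2$. As $S$ is positive definite, $\|\varphi\|^2$ is comparable to $\int_{\zeta(D)}|p'|^2$ in both models. Completeness and the bounds on evaluations follow from the mean value property. Density of the polynomials shows that the system is a basis. Each $\varphi_j$ is obtained from finitely many powers of $\zeta$ and their Gram matrix, so it depends continuously on $q$. ∎

The *drift field* of the conformal structure $q$ is
$$X=\sum_{j\ge1}\eta_j\varphi_j,\qquad \eta_j\ \text{independent }N(0,1). \tag{5}$$
By Lemma 4.4, $\sum_j|\varphi_j(x)|^2$ is locally bounded. The series therefore converges in mean square in $L^2_{\rm loc}(D)$. Its terms are holomorphic in $\zeta$, so it also converges locally uniformly, in probability.

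The law of $X$ does not depend on the basis. It is the same for all profiles in an orbit, and it does not involve the translation noise.

## 5 Observer design

The observer is a batch estimator with two stages. The first stage estimates the orbit, that is, the function $q$. The second stage locates the profile within the orbit by linear regression.

For an array $n=(n_c)_{c\in V_L}$ define the weak norm
$$\|n\|_*=\max_O\ \sup_{\|f\|_{C^1(\bar D)}\le1}\ L^{-2}\Big|\sum_{c\in O\cap V_L}f(x_c/L)\,n_c\Big|,$$
where $O$ ranges over the vertex orbits. A function $g$ on $D$ is identified with the array $g(x_c/L)$.

The next lemma uses polynomial approximation followed by Hermite debiasing. This device comes from the estimation of non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011).

**Lemma 5.1.** *For each $K$ there are statistics $\hat q_c$ and $\hat\lambda_c$ such that, uniformly over $K$-admissible scenes,*
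$$\mathbb E\|\hat q-q\|_*\to0,\qquad\mathbb E\|\hat\lambda+a-U\|_*\to0 .$$
*In Model B the second assertion concerns imaginary parts. There is also an estimator $\tilde q$, taking values in the conformal structures of $\mathcal F_K$, such that $\|\tilde q-q\|_{C^{2,1/2}}=o_P(1)$ uniformly.*

*Proof.* Fix $\varepsilon>0$. For an integer $\ell$ define
$$q_c=\frac{t_{c+i\ell}-t_c}{t_{c+\ell}-t_c},\qquad\lambda_c=\operatorname{Log}\frac{e^{-a_c}(t_{c+\ell}-t_c)}{\ell},$$
where $\operatorname{Log}$ is the principal branch. For large $\ell$ and $L\ge\ell^2$, condition (4) gives
$$q_c=q(x_c/L)+O(1/\ell),\qquad\lambda_c=U(x_c/L)-a_c+O(1/\ell).$$
The heading bound in (4) keeps the logarithm away from its cut. Fix $\ell$ so that both errors are at most $\varepsilon$.

These quantities are functions of the noise-free outputs on a bounded patch around $c$. In Model P, choose periodically a path from $c$ to $c+\ell$ and a path from $c$ to $c+i\ell$. Along any path $c=c_0,\dots,c_r$,
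$$e^{-a_c}(t_{c_r}-t_c)=\sum_{j=1}^r\exp\big(\alpha_1+\dots+\alpha_{j-1}+\tfrac12\alpha_j\big)\,\tau_j .$$
In Model B, use the triangles of the square $c+[0,\ell]^2$. The outputs give the direction of each edge relative to $\psi_c$. The angles of the triangles are bounded away from $0$ and $\pi$. The sine rule therefore gives all the edge vectors up to a common positive factor, and this determines $q_c$ and $\operatorname{Im}\lambda_c$.

In both models the possible noise-free patches form a bounded set, and these formulas are continuous on its closure. By the Weierstrass theorem they can be approximated within $\varepsilon$ by polynomials in the real coordinates of the patch.

If $Y\sim N(m,\rho^2)$ and $\mathrm{He}_k$ is the Hermite polynomial, then $\mathbb E\,\rho^k\mathrm{He}_k(Y/\rho)=m^k$. By independence of the noises, every polynomial in the noise-free outputs thus has an unbiased polynomial estimator. This gives statistics $\hat q_c,\hat\lambda_c$ with three properties:

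- their means are within $2\varepsilon$ of $q(x_c/L)$ and $U(x_c/L)-a_c$;
- their variances are at most a constant $C_\varepsilon$;
- statistics at keyframes further apart than $C_\varepsilon$ are independent.

Set the statistics to zero at the $O(C_\varepsilon L)$ keyframes whose patches leave $V_L$.

Let $n_c$ be either statistic minus its mean. Divide $V_L$ into $O(L)$ squares of side about $\sqrt L$. The sum of $n_c$ over one orbit in one square has expected modulus at most $C_\varepsilon\sqrt L$. A test function varies by $O(L^{-1/2})$ on each square. Hence $\mathbb E\|n\|_*\le C_\varepsilon L^{-1/2}$. Each of the two expected norms in the lemma is therefore at most $C\varepsilon+C_\varepsilon L^{-1/2}$. Let $\varepsilon\to0$ sufficiently slowly with $L$.

Finally, choose $\tilde q$ from a countable dense list of conformal structures of $\mathcal F_K$, so that it minimises $\|\hat q-\tilde q\|_*$ to within $1/L$. Then $\|\tilde q-q\|_*=o_P(1)$. The differences $\tilde q-q$ lie in a compact subset of $C^{2,1/2}(\bar D)$. If a convergent sequence in this set has weak norms tending to zero, its limit integrates to zero against every $C^1$ function, and so vanishes. This proves the last assertion. ∎

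The bias of $\hat\lambda$ may tend to zero very slowly. This is harmless because $\hat\lambda$ is used only through its differences along edges, so the bias does not accumulate. For $\omega\in C_c^2(D;\mathbb C^2)$ define
$$Z(\omega)=\frac1L\sum_{e=(c,c')}w_e\big\langle\omega(m_e/L)\cdot v_e,\ \hat\alpha_e+\hat\lambda_{c'}-\hat\lambda_c\big\rangle,$$
$$W_L(\omega)=\frac1L\sum_ew_e\big\langle\omega(m_e/L)\cdot v_e,\ \hat\alpha_e-\alpha_e\big\rangle .$$
The first is computable from the data. The second is a centred Gaussian process whose covariance converges to $(\omega,\omega')$.

**Lemma 5.2.** *Fix $K$ and a compact set $D'\subset D$. For all $\omega\in C^2$ supported in $D'$,*
$$|Z(\omega)-(\omega,\nabla U)-W_L(\omega)|\le r_L\|\omega\|_{C^2},\qquad|W_L(\omega)|\le R_L\|\omega\|_{C^2}.$$
*The random variables $r_L,R_L$ do not depend on $\omega$. Uniformly over $K$-admissible scenes, $\mathbb Er_L\to0$ and $\mathbb ER_L^2=O(1)$.*

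*Proof.* Put $n_c=\hat\lambda_c+a_c-U(x_c/L)$. Then
$$\hat\alpha_e+\hat\lambda_{c'}-\hat\lambda_c=(\hat\alpha_e-\alpha_e)+\big(U(x_{c'}/L)-U(x_c/L)\big)+(n_{c'}-n_c).$$
The first term contributes $W_L(\omega)$. The second contributes a Riemann sum equal to $(\omega,\nabla U)+O(L^{-1})\|\omega\|_{C^2}$.

For large $L$, summation by parts has no boundary terms. Using (1), the third term contributes
$$-L^{-2}\sum_c\langle f_c(x_c/L),n_c\rangle,$$
where
$$f_c(x)=L\sum_{c'\sim c}w_{cc'}\Big[\omega\Big(x+\frac{x_{c'}-x_c}{2L}\Big)-\omega(x)\Big]\cdot(x_{c'}-x_c).$$
The function $f_c$ depends only on the orbit of $c$, and $\|f_c\|_{C^1}\le C\|\omega\|_{C^2}$. This contribution is therefore at most $C\|n\|_*\|\omega\|_{C^2}$, and Lemma 5.1 applies.

For the second estimate, expand $\omega$ in a real Fourier series on a square containing $\bar D$. The value of $W_L$ on each Fourier mode has variance bounded independently of $L$ and of the frequency $k$. Apply the Cauchy–Schwarz inequality with weights $(1+|k|^2)^2$, and use $\sum_{k\in\mathbb Z^2}(1+|k|^2)^{-2}<\infty$. ∎

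Fix smooth cut-off functions $\chi_N$, compactly supported in $D$, with $0\le\chi_N\le1$ and $\chi_N\to1$ pointwise. The *observer of order $N$* is defined as follows.

1. Compute $\hat\lambda$ and $\tilde q$ from Lemma 5.1, with $K=N$.
2. Compute the functions $\tilde\zeta$ and $\tilde\varphi_1,\dots,\tilde\varphi_{2N}$ associated with $\tilde q$ by Lemma 4.4. Put $\tilde U_0=\log\partial_1\tilde\zeta$ and $\tilde\omega_j=\chi_N\nabla\tilde\varphi_j$.
3. Set
$$\hat\varphi=\sum_{j\le2N}\big[Z(\tilde\omega_j)-(\tilde\omega_j,\nabla\tilde U_0)\big]\tilde\varphi_j,\qquad\hat U=\tilde U_0+\hat\varphi,\qquad\hat F(x)=\int_0^xe^{\hat\varphi}\,d\tilde\zeta. \tag{6}$$

The estimated position of keyframe $c$ is $L\hat F(x_c/L)$. No initial guess is required.

**Theorem 5.3.** *Consider Model P or Model B, with any positive noise levels. There is a sequence $N_L\to\infty$, depending only on the weighted graph, $D$ and the noise levels, for which the observer of order $N_L$ has the following property. For every admissible sequence with profile $F$, one has $\tilde q\to q$ in probability in $C^2(\bar D)$, and*
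$$\big(\hat U-U,\ \hat F\big)\ \longrightarrow\ \Big(X,\ \int_0^{\,\cdot}e^{X}dF\Big)$$
*in law, for the topology of locally uniform convergence on $D$. Here $X$ is the drift field (5).*

*Proof.* For a profile $F$, let $\zeta$ and $\varphi_j$ be as in Lemma 4.4. Put $U_0=\log\partial_1\zeta$ and $\varphi^*=U-U_0$. Then $dF=e^{\varphi^*}d\zeta$. This form is closed and $\varphi^*\in C^2(\bar D)$, so the calculation in Lemma 4.1 shows that $\varphi^*\in\mathcal H$.

Let $W$ be a centred Gaussian process, linear in $\omega\in L^2(D;\mathbb C^2)$, with covariance $(\omega,\omega')$. With $\omega_j=\chi_N\nabla\varphi_j$, define
$$\Phi_N=\sum_{j\le2N}\big[(\omega_j,\nabla\varphi^*)+W(\omega_j)\big]\varphi_j .$$

*The limit in $L$ for fixed $N$.* Take any $N$-admissible scenes whose profiles converge to $F$ in $C^{3,1/2}(\bar D)$. By Lemmas 5.1 and 4.4, in probability,
$$\tilde q\to q\ \text{in }C^{2,1/2},\qquad\tilde\zeta\to\zeta\ \text{in }C^3,\qquad\tilde\omega_j\to\omega_j\ \text{in }C^2 .$$
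The bounds in Lemma 5.2 hold simultaneously for all $\omega$. They therefore apply to $\tilde\omega_j$, although it depends on the data. This gives
$$Z(\tilde\omega_j)-(\tilde\omega_j,\nabla\tilde U_0)=(\omega_j,\nabla\varphi^*)+W_L(\omega_j)+o_P(1).$$
It follows that $(\tilde q,\hat U,\hat F)$ converges in law to
$$\Big(q,\ U_0+\Phi_N,\ \int_0^{\,\cdot}e^{\Phi_N}d\zeta\Big). \tag{7}$$

The law of (7) is continuous in $F$, and $\mathcal F_N$ is compact. Let $\delta_N(L)$ be the supremum, over $N$-admissible scenes, of the Prokhorov distance between the law of the observer and the law (7) for the scene's profile. A subsequence argument now shows that $\delta_N(L)\to0$ for each $N$. Choose $N_L\to\infty$ so slowly that $\delta_{N_L}(L)\to0$. This choice does not depend on the scene.

*The limit in $N$.* Fix $F$ and realise the drift field as $X=\sum_jW(\nabla\varphi_j)\varphi_j$. Let $k_x\in\mathcal H$ represent the functional $\varphi\mapsto\operatorname{Re}\varphi(x)$. Let $P_N$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_{2N}$. Then
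$$\operatorname{Re}\Phi_N(x)=(\chi_N\nabla P_Nk_x,\nabla\varphi^*)+W(\chi_N\nabla P_Nk_x).$$
In the seminorm defined by (3), $\chi_N\nabla P_Nk_x$ converges to $\nabla k_x$ and is bounded by $\|k_x\|$. Hence
$$\operatorname{Re}\Phi_N(x)\to\operatorname{Re}(\varphi^*+X)(x)$$
in mean square, with second moments locally bounded in $x$. The same holds for the imaginary part.

By dominated convergence, $\Phi_N\to\varphi^*+X$ in mean square in $L^2_{\rm loc}(D)$. All these functions are holomorphic in $\zeta$, so the convergence is locally uniform in probability. Since $U_0+\varphi^*=U$ and $e^{\varphi^*}d\zeta=dF$, the triple (7) converges to
$$\Big(q,\ U+X,\ \int_0^{\,\cdot} e^XdF\Big).$$
Any admissible sequence is $N_L$-admissible for large $L$. Combining the two limits proves the theorem. ∎

When $F$ is injective, the limiting map is $G\circ F$ for a random holomorphic function $G$ with non-vanishing derivative. The entire error of order $L$ is thus a conformal deformation of the ground. The next result shows that its size cannot be improved.

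Fix points $y_1,\dots,y_r\in D$, and write $g(\mathbf y)=(g(y_1),\dots,g(y_r))$. Let $\Lambda:\mathbb C^r\to[0,\infty)$ be a bounded continuous loss whose sublevel sets are convex and symmetric about zero.

**Theorem 5.4.** *Fix a profile $F$, and let $\mathbb E_\varphi$ denote expectation under the regular scenes of $F^\varphi$. In either model, every sequence of estimators $T_L$ satisfies*
$$\sup_{\varphi\in\mathcal H^\circ}\ \limsup_{L\to\infty}\ \mathbb E_\varphi\,\Lambda\big(T_L-(U+\varphi)(\mathbf y)\big)\ \ge\ \mathbb E\,\Lambda\big(X(\mathbf y)\big). \tag{8}$$
*The risk of the observer $\hat U(\mathbf y)$ converges to the right-hand side on every admissible sequence with conformal structure $q$. It is therefore asymptotically minimax on each orbit.*

*Proof.* Fix $N$ and $\rho>0$. Put the prior $\eta\sim N(0,\rho^2I_{2N})$ on $\varphi=\sum_{j\le2N}\eta_j\varphi_j\in\mathcal H^\circ$.

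Replace the means of the translation measurements under $F^\varphi$ by their means under $F$. By Lemma 4.2, for each $\eta$ this changes the data law by $o(1)$ in total variation. By dominated convergence it changes the Bayes risk of $T_L$ by $o(1)$.

The modified experiment is exactly a Gaussian linear model in $\eta$. Its information matrix $J_L$ converges to $I_{2N}$, by the Riemann sum in Proposition 4.3. The posterior of $\eta$ is Gaussian with covariance $(J_L+\rho^{-2}I)^{-1}$.

Anderson's inequality states that $\mathbb E\Lambda(Y+b)\ge\mathbb E\Lambda(Y)$ for every centred Gaussian vector $Y$ and every constant $b$ (Anderson, 1955). The lower limit of the Bayes risk is therefore at least
$$\mathbb E\,\Lambda\Big((1+\rho^{-2})^{-1/2}\sum_{j\le2N}\eta_j'\varphi_j(\mathbf y)\Big),$$
where the $\eta'_j$ are independent standard normal variables. Since $\Lambda$ is bounded, the reverse Fatou lemma bounds the upper limit of the Bayes risk by the left-hand side of (8). Let $\rho\to\infty$ and then $N\to\infty$.

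The last assertion follows from Theorem 5.3, because the law of $X$ depends only on $q$. ∎

**Remark 5.5.** The supremum in (8) includes profiles that overlap themselves. The impossibility of consistent estimation does not rely on them: if $F$ is injective, then so is $F^\varphi$ for small $\varphi$, and Proposition 4.3 applies. Exact optimality is asserted for local scale and heading, not for a loss on positions. Theorem 5.3 gives no rate of convergence and no statement on the boundary of $D$. It makes no claim about standard pose-graph optimisation.

## 6 Consequences

### 6.1 The isotropic law

Each periodic graph has a distinguished constant conformal structure
$$q_0=\frac{-S_{12}+i\sqrt{\det S}}{S_{22}}.$$
For the square lattice with equal weights, $q_0=i$ and $\det S=1$. For the triangular lattice, $q_0=e^{2\pi i/3}$ and $\det S=3$, which corresponds to equilateral triangles.

**Corollary 6.1.** *Suppose $q\equiv q_0$. Let $R$ map $D$ onto the unit disc, conformally with respect to $q_0$, with $R(0)=0$. Then, in law,*
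$$X=\sqrt\gamma\,\sum_{k\ge1}\frac{\xi_k}{\sqrt k}R^k,\qquad\gamma=\frac{2}{\pi\sqrt{\det S}\,(\sigma_s^{-2}+\sigma_\psi^{-2})}, \tag{9}$$
*where the $\xi_k$ are independent standard complex Gaussians. The limiting errors in log-scale and heading at $x$ are independent, and each has variance*
$$\frac\gamma2\log\frac1{1-|R(x)|^2}.$$
*If moreover $q_0=i$, $D$ is the unit disc and $F(x)=x$, then the limiting map $G=\int e^X dx$ satisfies*
$$\frac1\pi\int_D\mathbb E|G(x)-x|^2\,dx=\sum_{k\ge1}\binom{\gamma+k-1}{k}\frac1{(k+1)^2(k+2)}, \tag{10}$$
*where the integral on the left is with respect to area. The sum is finite exactly when $\gamma<3$. As $\gamma\to0$ it equals $(\tfrac74-\tfrac{\pi^2}6)\gamma+O(\gamma^2)$.*

*Proof.* Put $u_e=v_{e,1}+q_0v_{e,2}$. The definition of $q_0$ gives
$$\sum_{\mathcal E_0}w_eu_e^2=0,\qquad\sum_{\mathcal E_0}w_e|u_e|^2=2\operatorname{Im}q_0\sqrt{\det S}.$$
For $\varphi(x)=p(x_1+q_0x_2)$, substitution in (3) yields
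$$\|\varphi\|^2=\frac2{\pi\gamma}\int|p'|^2,$$
where the integral is over the image of $D$ under $x\mapsto x_1+q_0x_2$. The Dirichlet integral is conformally invariant. Hence the functions $\sqrt{\gamma/2k}\,R^k$ and $i\sqrt{\gamma/2k}\,R^k$ form an orthonormal basis. This proves (9) and the variance formula.

For the disc, Gaussian integration gives
$$\mathbb Ee^{X(x)}=1,\qquad\mathbb E\,e^{X(x)}\overline{e^{X(y)}}=(1-x\bar y)^{-\gamma}.$$
Writing $e^X=1+\sum_{k\ge1}b_kx^k$, the coefficients are therefore orthogonal, with $\mathbb E|b_k|^2=\binom{\gamma+k-1}k$. Integration gives (10).

The binomial coefficient has order $k^{\gamma-1}$, which gives the threshold. Its derivative at $\gamma=0$ is $1/k$, and
$$\sum_{k\ge1}\frac1{k(k+1)^2(k+2)}=\frac74-\frac{\pi^2}6 . \qquad ∎$$

Formula (9) is symmetric in the scale noise and the heading noise. Accurate relative headings therefore suppress scale drift, however poor the relative scale measurements are. Model B has no scale measurements at all, and there $\gamma=4\sigma^2/(\sqrt3\,\pi)$.

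### 6.2 Inverse depth measurements

In Model P, suppose the keyframes in a set $M_L\subset V_L$ also measure log inverse depth,
$$\hat z_c=-s_c-s_*+\text{noise}.$$
The noises are independent centred Gaussians of fixed positive variance. The unknown constant $s_*$ restores the overall scale that was removed when the profile was normalised.

**Theorem 6.2.**

*(i) Let $E\subset D$. Suppose that every neighbourhood of every point of $E$ contains $x_c/L$ for a number of $c\in M_L$ tending to infinity. For each $K$ there is an estimator with the following property. It converges to $F$ in probability in $C^3(\bar D)$ on every $K$-admissible sequence whose profile satisfies*
$$\varphi\in\mathcal H^\circ\ \text{ and }\ \operatorname{Re}\varphi\text{ constant on }E\quad\Longrightarrow\quad\varphi=0. \tag{11}$$
*If $E$ is a Jordan curve, every profile satisfies (11).*

*(ii) Suppose there are a non-zero $\varphi\in\mathcal H^\circ$ and a constant $b$ such that*
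$$\sum_{c\in M_L}\big(\operatorname{Re}\varphi(x_c/L)-b\big)^2$$
*is bounded in $L$. Then no estimator of the profile is consistent on the regular scenes of both $F$ and $F^\varphi$ for all $s_*$. This applies whenever $|M_L|$ is bounded. It also applies to the square lattice with $F(x)=x$, when $M_L$ consists of all keyframes on the real axis.*

*Proof.* (i) Choose a sequence $y_1,y_2,\dots$ that is dense in $E$. Use the local statistics from the proof of Lemma 5.1, with a fixed $\varepsilon$. Average $\operatorname{Re}\hat\lambda_c-\hat z_c$ over those $c\in M_L$ with $|x_c/L-y_j|<\varepsilon$, where $\varepsilon$ is smaller than the distance from $y_j$ to $\partial D$.

The mean of this average is $\operatorname{Re}U(y_j)+s_*+O(\varepsilon)$. Its variance tends to zero, because the terms have a bounded range of dependence and their number diverges. Letting $\varepsilon\to0$ slowly gives estimators $u_j$ with
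$$u_j\to\operatorname{Re}U(y_j)+s_*$$
in probability.

Choose $F'\in\mathcal F_K$ to minimise, to within $1/L$,
$$\|q'-\tilde q\|_\infty+\sum_j2^{-j}\min\big\{1,\ |\operatorname{Re}U'(y_j)-\operatorname{Re}U'(y_1)-u_j+u_1|\big\}.$$
At the true profile this criterion is $o_P(1)$. Now replace $\tilde q$ and the $u_j$ by their limits. The resulting criterion is continuous on the compact set $\mathcal F_K$, and the original criterion converges to it uniformly in probability. It vanishes only when $q'=q$ and $\operatorname{Re}(U'-U)$ is constant on $E$. By Lemma 4.1 and (11), its only zero is $F$. This proves consistency.

The function $\operatorname{Re}\varphi$ is harmonic in the coordinate $\zeta$. If it is constant on a Jordan curve, then it is constant inside the curve by the maximum principle, and on all of $D$ by analyticity. Since $\varphi(0)=0$, it follows that $\varphi=0$.

(ii) Compare $(F,s_*)$ with $(F^\varphi,s_*-b)$. The depth measurements add a bounded amount to the squared Mahalanobis distance in Proposition 4.3. The two data laws therefore cannot be distinguished with error tending to zero. For the straight line take $\varphi(x)=ix$ and $b=0$. ∎

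The number of depth measurements in part (i) may grow arbitrarily slowly, and the curve may be arbitrarily small. In the last example of part (ii) there are of order $L$ depth measurements, and the drift remains.

## 7 Conclusion

For planar monocular mapping on periodic graphs, with a smooth profile, bounded local deviations and known Gaussian noise on unwrapped angles, the similarity gauge enlarges at large scale to an infinite-dimensional conformal symmetry. The orbit of this symmetry can be estimated at every noise level. The optimal remaining error in scale and heading is a Gaussian analytic function, and the corresponding map error is the primitive of its exponential. In the similarity model, inverse depth measurements remove this error when they accumulate on a uniqueness set for harmonic functions. Rates of convergence, recursive implementations, and the case of unknown three-dimensional attitude are not addressed here.
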